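\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tX}{\widetilde{X}}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Sharp minimax regret for linear shrinkage in large-scale multivariate linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how closely the oracle linear shrinkage prediction can be matched in a regression with $p$ features, $n>p$ observations and $q$ correlated outcomes. Wang and Zhao showed that the regret tends to zero for fixed $p$, under conditions on the design, coefficients and error covariance. We remove these conditions and show that the minimax regret is governed by the sum of the $p$ largest eigenvalues of the covariance. One tuning-free estimator is minimax up to an absolute constant in every finite sample. The constant tends to one as $p$ and $n-p$ grow, uniformly over all $q$ and all covariance matrices. We also find the exact limiting constant for fixed $n$ and $p$, and the exact finite-sample minimax regret under a weak factor condition. The upper bounds extend to convex constraints, and the rate extends to sub-Gaussian errors. As a by-product we prove a conjecture of Matsuda on the Efron--Morris estimator.
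\end{abstract}

\section{Introduction}

This paper concerns prediction in multivariate regression when the number of outcomes may far exceed the sample size. An example is the imputation of thousands of gene expression levels from a small panel of genes. Shrinkage can pool information across the outcomes, but their errors are usually correlated, and there are too few observations to estimate the covariance matrix well.

We observe an $n\times q$ matrix
\begin{equation}\label{model}
Y=XB+\mathcal E,
\end{equation}
where $X$ is a fixed $n\times p$ matrix of rank $p<n$ and the rows $\epsilon_i$ of $\mathcal E$ are independent $N(0,\Sigma)$. Both $B$ and the possibly singular $\Sigma$ are unknown. Given a new covariate vector $X_0$, we wish to estimate $\mu=B^\top X_0$ under average squared error.

\citet{wz} proposed rescaling the rows of the least squares estimate of $B$ by factors that minimize an unbiased risk estimate. Their Theorem 2 states that the excess loss over the oracle factors is $o_P(1)$. It holds $p$ fixed, requires two Gram matrices to have positive definite limits, and assumes that the largest eigenvalue of the entrywise absolute value $|\Sigma|$ is $o(qn)$. Their Theorem 4 gives convergence in expectation when the factors lie in a box that does not grow too fast.

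The closest finite-sample result that we know assumes a known identity covariance. \citet[Theorem 3.1]{matsuda} shows that the matrix estimator of \citet{em} is within $2(p+1)$ of the risk of the best fixed linear rule, and conjectures that $p+1$ suffices. \citet{cx} obtain asymptotic optimality when $p/q$ converges, under a normal prior and a common error variance. For unknown covariance, \citet{wtcm} treat a single mean vector when the eigenvalues are bounded above and below. \citet{bfm} approach an oracle convex combination of sample means as the effective dimension grows, and \citet{ds} aggregate affine estimators given an upper bound on the norm of the covariance. These results do not identify the minimax regret at a given $\Sigma$.

We show that this regret is, to first order,
\[
\frac{X_0^\top(X^\top X)^{-1}X_0}{q}\,\{\lambda_1(\Sigma)+\cdots+\lambda_p(\Sigma)\},
\]
where $\lambda_j(\Sigma)$ is the $j$th largest eigenvalue. The lower bound applies to all procedures, including those that know $\Sigma$. The upper bound is attained without any knowledge of $\Sigma$. We also show that the unconstrained estimator of \citet{wz} can miss this value by an arbitrarily large factor, so a different estimator is needed.

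\section{Method}

Write $m=n-p$, $G=(X^\top X)^{-1}$, $h=X_0^\top GX_0$ and $\hat B=GX^\top Y$. The least squares prediction is $y=\hat B^\top X_0$, and its error $z=y-\mu$ is $N(0,h\Sigma)$. Fix an orthonormal basis $o_1,\ldots,o_m$ of the orthogonal complement of the columns of $X$, and define the residual vectors $e_i=Y^\top o_i$. These are independent $N(0,\Sigma)$ and independent of $\hat B$. We write $P_W$ for the orthogonal projection onto a subspace $W$, and $\|\cdot\|$ for the Euclidean and operator norms.

The linear shrinkage rules of \citet{wz} are the vectors $\tX\Theta$, with loss $\ell_q(\Theta)$, where
\[
\tX=\bigl(\one,\ \hat B^\top\mathrm{diag}(X_0)\bigr),\qquad
\Theta=(\theta_0,\ldots,\theta_p)^\top,\qquad
\ell_q(\Theta)=\frac1q\|\tX\Theta-\mu\|^2 .
\]
Let $L$ be the column space of $\tX$. We assume that no coordinate of $X_0$ is zero, as their positive definiteness condition also requires. Up to an additive constant and a factor $1/q$, their risk estimate is
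\begin{equation}\label{sure}
\|y-\tX\Theta\|^2+2\hat T X_0^\top Gw,\qquad
w=(X_{0j}\theta_j)_{j=1}^p,\qquad
\hat T=\frac1m\sum_{i=1}^m\|e_i\|^2 .
\end{equation}

Although \eqref{sure} has $p+1$ parameters, its minimizer involves only one shrinkage factor. Define
\[
V_0=\spn(\one)+\{\hat B^\top w:X_0^\top Gw=0\},\qquad
V_j=V_0+\spn(e_1,\ldots,e_j),\qquad \Pi_j=I-P_{V_j}.
\]

\begin{prop}\label{prop:js}
The space $V_0$ has dimension at most $p$, is independent of $(y,e_1,\ldots,e_m)$, and satisfies $L=V_0+\spn(y)$. If $\Pi_0y\ne0$, minimizing \eqref{sure} gives the prediction
\[
\hat\mu_{\rm WZ}=y-\frac{h\hat T}{\|\Pi_0y\|^2}\,\Pi_0y .
\]
\end{prop}

This is an estimator of the type of \citet{js}, shrinking toward an independent random subspace. The formula also exposes a bias. Only the part of $y$ outside $V_0$ is shrunk, but $\hat T$ measures the noise in all directions. We therefore project the residuals as well, and take a positive part. For $0\le j<m$, let
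\begin{equation}\label{muj}
\hat\mu_j=y-\min\left(1,\frac{h\hat t_j}{\|\Pi_jy\|^2}\right)\Pi_jy,
\qquad
\hat t_j=\frac1{m-j}\sum_{i>j}\|\Pi_je_i\|^2,
\end{equation}
with $\hat\mu_j=y$ if $\Pi_jy=0$. We call $\hat\mu_0$, which lies in $L$, the basic estimator.

Shrinkage is costly when a few noise directions dominate the rest. Residual vectors tend to point in those directions, so adding them to $V_0$ exempts the directions from shrinkage. This borrows the principle of the randomized range finder \citep{hmt}. To avoid choosing how many to add, we average:
\begin{equation}\label{mubar}
\bar\mu=\sum_{j=0}^k\pi_j\hat\mu_j,\qquad
\pi_j=\frac{(45/44)^j}{\sum_{i=0}^k(45/44)^i},\qquad
k=\min\{m-1,\lceil45\log p\rceil\}.
\end{equation}
Our unconstrained estimator is $\bar\Theta\in\argmin_\Theta\|\bar\mu-\tX\Theta\|$. The results below hold for every fixed choice of the basis $o_1,\ldots,o_m$.

For constraints, let $\mathcal M\subset\mathbb R^{p+1}$ be a nonempty convex set that is compact or polyhedral. The constrained version of any prediction $\delta$ is
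\begin{equation}\label{constrained}
\hat\Theta^{\mathcal M}(\delta)\in\argmin_{\Theta\in\mathcal M}\|\delta-\tX\Theta\| .
\end{equation}

\section{Theoretical properties}

\subsection{Theoretical results for the unconstrained estimators}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, continued by zeros. Put $K_j=\lambda_1+\cdots+\lambda_j$ and $T=\tr\Sigma$. For a prediction $\delta$, define the scaled regret and its minimax value by
\[
r(B,\delta)=\frac qh\,E\left\{\frac1q\|\delta-\mu\|^2-\min_\Theta\ell_q(\Theta)\right\},
\qquad
r^\star(\Sigma)=\inf_\delta\sup_B r(B,\delta).
\]
The infimum is over all estimators, which may depend on $\Sigma$. On this scale the risk of least squares is $T$. The following is our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n>p\ge1$, $q\ge1$, $X$, $X_0$ and $\Sigma$,
\begin{align*}
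K_p\le r^\star(\Sigma)\le\sup_B r(B,\tX\bar\Theta)
&\le K_{p+k+5}\bigl(1+30e^{-(k+1)/45}\bigr)\\
&\le K_p\left\{1+C\,\frac{\log(2p)}p+Ce^{-(n-p)/45}\right\}.
\end{align*}
If $E\min_\Theta\ell_q(\Theta)$ is replaced by the weaker benchmark $\inf_\Theta E\ell_q(\Theta)$, the minimax regret is still at least $K_{p-1}$.
\end{theorem}

Thus the unscaled regret can be made to vanish uniformly in $B$ if and only if $hK_p/q\to0$. In the setting of \citet{wz}, $h=O(1/n)$ and $K_p\le p\lambda_1(|\Sigma|)$, so their condition implies this one. As $p$ and $n-p$ grow, not knowing $\Sigma$ costs nothing to first order, however large $q$ is.

The oracle is a strong benchmark. Consider a penalized least squares fit whose penalty does not increase when $B$ is multiplied on the right by an orthogonal projection. Its rows lie in the row space of $\hat B$, because otherwise projecting them there would lower the objective. Its prediction therefore lies in $L$. Hence Theorem \ref{thm:main} also bounds the regret against the multiresponse group lasso, reduced rank regression, nuclear norm regression and ridge regression with a common penalty, each tuned with knowledge of $\mu$.

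The basic estimator gives exact answers without requiring $p$ or $m$ to grow. Let $H=I-\one\one^\top/q$, let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $H\Sigma H$, continued by zeros, and put
\[
\kappa=\one^\top\Sigma\one/q+\nu_1+\cdots+\nu_p .
\]
This is the maximum of $\tr(P_W\Sigma)$ over subspaces $W\ni\one$ of dimension at most $p+1$. In particular, $K_p\le\kappa\le K_{p+1}$.

\begin{theorem}\label{thm:exact}
\begin{enumerate}
\item[(a)] For every $\Sigma$, $\ \kappa\le r^\star(\Sigma)\le\sup_Br(B,\hat\mu_0)\le\kappa+7\nu_1$.
\item[(b)] If $\nu_p\bigl(\sum_{j\ge p}\nu_j-2\nu_1\bigr)\ge2(1+1/m)\sum_j\nu_j^2$, then
\[
\sup_Br(B,\hat\mu_0)=r^\star(\Sigma)=\kappa .
\]
\item[(c)] Fix $n>p$ and $0<\lambda_-<\lambda_+$. Then
\[
\lim_{q\to\infty}\ \inf_\delta\ \sup_{B,\ \lambda_-I\preceq\Sigma\preceq\lambda_+I}r(B,\delta)
=\lambda_+\left(p+2+\frac2{n-p}\right),
\]
and $\hat\mu_0$ attains this limit.
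\end{enumerate}
\end{theorem}

Part (b) is exact minimaxity in a finite sample. Its condition describes weak factor models, in which the leading $p$ eigenvalues stand above the bulk but carry a small share of the variance.

We next bound the regret of the original estimator from both sides.

\begin{theorem}\label{thm:wz}
If $\Sigma$ has rank greater than $p$, then
\[
\frac{K_{p-1}}{1-K_{p-1}/T}\le\sup_Br(B,\hat\mu_{\rm WZ})\le\frac{K_p+6\lambda_1}{1-(K_p+2\lambda_1)/T},
\]
where the upper bound requires $T>K_p+2\lambda_1$.
\end{theorem}

If $\lambda_1/K_p\to0$ and $K_p/T\to\varphi<1$, the worst-case regret of $\hat\mu_{\rm WZ}$ is therefore asymptotically $1/(1-\varphi)$ times the minimax value.

Normality is used to obtain the constants above, but the rate holds more generally.

\begin{theorem}\label{thm:robust}
Suppose instead that $\epsilon_i=\Sigma^{1/2}\eta_i$, where the $nq$ entries of $\eta_1,\ldots,\eta_n$ are independent with mean zero and variance one. If their sub-Gaussian norms are at most $\psi$, then $\sup_Br(B,\hat\mu_0)\le C_\psi K_p$. If only their fourth moments are bounded by $\psi$, then $\sup_Br(B,\hat\mu_0)\le C_\psi(K_p+p^2\lambda_{p+1})$. The constant $C_\psi$ depends only on $\psi$.
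\end{theorem}

For a known identity covariance, our calculation gives the following.

\begin{prop}\label{prop:em}
Let $Z$ be a $q\times p$ matrix with independent $N(M_{ij},1)$ entries, where $q>p+1$. Let $P_Z$ project onto its column space, and let $\hat M=Z\{I-(q-p-1)(Z^\top Z)^{-1}\}$. Then
\[
pI\preceq E(\hat M-M)^\top(\hat M-M)-E\,M^\top(I-P_Z)M\preceq(p+1)I .
\]
\end{prop}

Every $p\times p$ matrix $Q$ satisfies $(ZQ-M)^\top(ZQ-M)\succeq M^\top(I-P_Z)M$. The upper bound therefore proves the conjecture that follows Corollary 3.1 of \citet{matsuda}, even when $Q$ depends on both $M$ and $Z$.

\subsection{Theoretical results for the constrained estimators}

Let $\Theta^{\mathcal M\star}$ minimize $\ell_q$ over $\mathcal M$, and define $r_{\mathcal M}$ as $r$ with this oracle as the benchmark.

\begin{theorem}\label{thm:constrained}
For every prediction $\delta$ and every realization of the data, $\hat\Theta=\hat\Theta^{\mathcal M}(\delta)$ satisfies
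\[
\|\tX(\hat\Theta-\Theta^{\mathcal M\star})\|^2\le q\{\ell_q(\hat\Theta)-\ell_q(\Theta^{\mathcal M\star})\}\le\|P_L(\delta-\mu)\|^2 .
\]
All upper bounds in Theorems \ref{thm:main}--\ref{thm:robust} therefore hold for the constrained versions of the estimators, with $r_{\mathcal M}$ in place of $r$. If $\mathcal M\supset\{0\}\times[1-\varepsilon,1+\varepsilon]^p$ for some $\varepsilon>0$, then also $\inf_\delta\sup_Br_{\mathcal M}(B,\delta)\ge K_p$.
\end{theorem}

The upper and lower bounds cover the boxes $[-M_q,M_q]\times[0,M_q]^p$ of \citet{wz} for every $1<M_q\le\infty$, so no growth condition is needed. Completing the square in \eqref{sure} shows that their constrained estimator is $\hat\Theta^{\mathcal M}(\hat\mu_{\rm WZ})$. If the smallest eigenvalue of $\tX^\top\tX/q$ stays away from zero, we also obtain the parameter rate $\|\hat\Theta^{\mathcal M}(\bar\mu)-\Theta^{\mathcal M\star}\|^2=O_P(hK_p/q)$.

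\section{Examples}

The simulations of \citet{wz} use $\Sigma=(1-\rho)I+\rho\one\one^\top$, and in their dense setting the columns of $B$ are nearly equal. Take the columns to be exactly equal, with $0\le\rho<1$ and $q>p$, so that the oracle loss is zero. Least squares has risk $h$. Theorem \ref{thm:exact}(a), and inequality \eqref{wzlower} below with $\tau_0\ge\rho q$, give
\[
\frac1qE\|\hat\mu_0-\mu\|^2\le h\left\{\rho+\frac{(1-\rho)(p+8)}q\right\},
\qquad
\frac1qE\|\hat\mu_{\rm WZ}-\mu\|^2\ge\frac{h\rho}{1-\rho}.
\]
Here the original estimator is worse than least squares whenever $\rho>1/2$, which is consistent with the deterioration that they report at high correlation. The basic estimator is better than least squares for every such $\rho$ once $q>p+8$.

For a weak factor example, let $\nu_1=\cdots=\nu_p=5$ and $\nu_{p+1}=\cdots=\nu_{q-1}=1$. The condition of Theorem \ref{thm:exact}(b) holds for $q\ge101p+26$. The basic estimator is then exactly minimax, even with a single residual degree of freedom.

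\section{Discussion}

The effect of correlation on linear shrinkage is summarized by $K_p$, the largest noise variance that a $p$-dimensional subspace can carry. The minimax regret, as a fraction of the least squares risk, is to first order the share of error variance explained by the first $p$ principal components.

The numerical constants in \eqref{mubar} and Theorem \ref{thm:main} are not optimized, and we have not run simulations. For moderate $p$, the bounds for the basic estimator will often be the more informative ones. We do not know whether the logarithm in Theorem \ref{thm:main} is necessary. A relative term of order $1/p$ is, since $\kappa=p+1$ when $\Sigma=I$ and $q>p$. We also leave open whether fourth moments suffice for the rate $K_p$, and we do not treat $p\ge n$.

\appendix

\section{Proof of Proposition \ref{prop:js}}

The cross-covariance of $\hat B^\top w$ and $y$ is $(X_0^\top Gw)\Sigma$, so independence follows from joint normality. Every $w$ can be written as $cX_0+w'$, with $c=X_0^\top Gw/h$ and $X_0^\top Gw'=0$. Hence $\tX\Theta=cy+v$, where $c\in\mathbb R$ and $v\in V_0$ vary freely, and \eqref{sure} equals $\|(1-c)y-v\|^2+2h\hat Tc$. The best $v$ is $(1-c)P_{V_0}y$. The remaining function $(1-c)^2\|\Pi_0y\|^2+2h\hat Tc$ is minimized at $1-c=h\hat T/\|\Pi_0y\|^2$.

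\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Rescaling $X_0$ leaves $r$ unchanged, so we take $h=1$ in all remaining proofs.

\subsection{A bound for one shrinkage factor}

The next lemma applies the identity of \citet{stein} twice, as in \citet{bz}, and uses the sign argument of \citet{baranchik}. The condition $t>2a$ is familiar from \citet{bock}. We set $0/0=0$.

\begin{lemma}\label{lem}
Let $y=\mu+z$ with $z\sim N(0,A)$. Put $a=\|A\|$, $t=\tr A$, $u=\tr A^2$, $s=\|y\|^2$ and $\zeta=y^\top z$. Let $c\ge0$ be independent of $y$, with mean $t+b$, where $b\ge0$, and finite variance $v$. Define $J=E[\{\zeta-\min(s,c)\}^2/s]$.
\begin{enumerate}
\item[(i)] If $t>2a$, then
\[
J\le E\frac{(\zeta-c)^2}s\le\max\left\{a,\ \frac{b^2+4ab+v+2u}{t-2a}\right\}.
\]
\item[(ii)] If $b=0$ and $v\le2u$, then $J\le8a$ and $J\le\max(a,30\Delta)$, where $\Delta=u/(t+2a)$. If also $t\ge30a$, then $J\le a_{[5]}$, the sum of the five largest eigenvalues of $A$.
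\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} Let $Q\succeq0$ commute with $A$, and let $f\ge0$ be bounded. In a common eigenbasis the $y_i$ are independent and $E(\mu_iy_i\mid|y_i|)\ge0$. Therefore
\begin{equation}\label{sign}
E\{f(s)\,\mu^\top Qy\}\ge0 .
\end{equation}

For $\varepsilon>0$ put $S=s+\varepsilon$, $\alpha=y^\top Ay/S$ and $\beta=y^\top A^2y/S$. Then $0\le\alpha\le a$ and $\alpha^2\le\beta$. Stein's identity reads $E(g\,z^\top Qy)=E\{g\tr(AQ)+y^\top QA\nabla g\}$ for smooth $g(y)$ with $g$ and $\nabla g$ of polynomial growth. It gives
\begin{align*}
E\frac\zeta S&=E\frac{t-2\alpha}S, &
E\frac{z^\top Ay}S&=E\frac{u-2\beta}S,\\
E\frac{\zeta\alpha}S&=E\frac{t\alpha+2\beta-4\alpha^2}S, &
E\frac{\zeta^2}S&=E\left(\alpha+\frac{t\zeta+z^\top Ay-2\zeta\alpha}S\right).
\end{align*}
Combining these four identities,
\begin{equation}\label{identity}
E\frac{(\zeta-c)^2}S=E\left\{\alpha+\frac{(c-t)^2+4(c-t)\alpha+u-6\beta+8\alpha^2}S\right\}.
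\end{equation}

We now use \eqref{sign} three times. First, with $Q=I$,
\begin{equation}\label{inverse}
(t-2a)E(1/S)\le E(\zeta/S)\le E(s/S)\le1 .
\end{equation}
Second, with $Q=aI-A$,
\[
a-E\alpha\ge E\frac{y^\top Qy}S\ge E\frac{z^\top Qy}S=E\frac{at-2a\alpha-u+2\beta}S .
\]
Substituting this into \eqref{identity}, and using $\alpha^2\le\beta$, $\alpha\le a$ and the independence of $c$, we obtain
\[
E\frac{(\zeta-c)^2}S\le a+\{b^2+4ab+v+2u-a(t-2a)\}E(1/S).
\]
By \eqref{inverse}, the right side is at most the maximum in (i). Third,
\[
(\zeta-c)^2-\{\zeta-\min(s,c)\}^2=(c-s)_+^2+2(c-s)_+\,\mu^\top y
\]
has nonnegative expectation after division by $S$. Monotone convergence as $\varepsilon\downarrow0$ proves (i).

Part (ii) is trivial if $A=0$, so assume $a>0$. The map $f(y)=\min(1,c/s)y$ is Lipschitz for fixed $c$, and $\|f\|^2\le c$. The quantity $\tr(A\nabla f)$ equals $t$ on $\{s<c\}$ and $(c/s)(t-2y^\top Ay/s)$ on $\{s>c\}$, so it is at least $-(2a-t)_+$. Since $J$ is the mean square of the component of $z-f$ along $y$, Stein's identity gives
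\[
J\le E\|z-f\|^2\le2t+2(2a-t)_+=\max(2t,4a).
\]
For $t>2a$, part (i) also gives $J\le\max\{a,4u/(t-2a)\}$.

The first of these bounds is at most $8a$ if $t\le4a$, and the second is at most $8a$ if $t\ge4a$, because $u\le at$. If $t\le3a$, then $\Delta\ge a/5$ and $J\le6a\le30\Delta$. If $t\ge3a$, then $4u/(t-2a)\le20\Delta$. Finally, $u\le a_{[5]}(a+t/5)$, so $4u\le a_{[5]}(t-2a)$ when $t\ge30a$. \hfill$\square$

\subsection{The upper bound}

Let $D(\delta)=\|P_L(\delta-\mu)\|^2$. This function is convex, and Pythagoras' theorem gives $r(B,P_L\delta)=ED(\delta)$.

Let $\mathcal F_j$ be generated by $V_0$ and $e_1,\ldots,e_j$. Put $\tau_j=\tr(P_{V_j}\Sigma)$ and $A_j=\Pi_j\Sigma\Pi_j$. Given $\mathcal F_j$, the vectors $z,e_{j+1},\ldots,e_m$ are independent $N(0,\Sigma)$. Lemma \ref{lem} thus applies conditionally to $\Pi_jy$, with $A=A_j$, $c=\hat t_j$, $b=0$ and $v=2\tr(A_j^2)/(m-j)$. We add a subscript $j$ to the quantities in the lemma. Since $L\subset V_j\oplus\spn(\Pi_jy)$,
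\begin{equation}\label{decomp}
D(\hat\mu_j)\le\|P_{V_j}z\|^2+\frac{\{\zeta_j-\min(s_j,\hat t_j)\}^2}{s_j},
\qquad
E\{D(\hat\mu_j)\mid\mathcal F_j\}\le\tau_j+J_j .
\end{equation}

Let $K=K_{p+k+5}$ and $g_j=K-\tau_j$. The sequence $g_j$ is nonincreasing. Ky Fan's maximum principle states that $\tr(P_W\Sigma)\le K_{\dim W}$ for every subspace $W$, so $g_{k+1}\ge0$. Eigenvectors of $A_j$ with positive eigenvalue are orthogonal to $V_j$. Adding up to five of them to $V_j$ shows that
\begin{equation}\label{gap}
g_j\ge a_{j,[5]}\ge a_j,\qquad j\le k .
\end{equation}

The idea is that $J_j$ can exceed $g_j$ only when the next residual is expected to remove a fixed fraction of $g_j$. A similar one-step trace estimate is used by \citet{cetw}. Given $\mathcal F_j$, the vector $\xi=\Pi_je_{j+1}$ is $N(0,A_j)$, and $g_j-g_{j+1}=\xi^\top A_j\xi/\|\xi\|^2$. The conditional means of $\xi^\top A_j\xi$ and $\|\xi\|^2\xi^\top A_j\xi$ are $u_j$ and $u_jt_j+2\tr A_j^3\le u_j(t_j+2a_j)$. By the Cauchy--Schwarz inequality,
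\begin{equation}\label{step}
E(g_j-g_{j+1}\mid\mathcal F_j)\ge\Delta_j .
\end{equation}

Since $t_j=g_j+T-K$, the events
\[
\mathcal B_j=\{t_j<30g_j\}=\{29g_j>T-K\}\in\mathcal F_j
\]
decrease with $j$. Outside $\mathcal B_j$, \eqref{gap} and Lemma \ref{lem}(ii) give $J_j\le g_j$. On $\mathcal B_j$ we have $a_j^2\le u_j\le32g_j\Delta_j$, and hence $a_j\le g_j/3+24\Delta_j$. Lemma \ref{lem}(ii) then gives $J_j\le g_j/3+30\Delta_j$.

Put $\varrho=44/45$ and $\phi_j=E(g_j1_{\mathcal B_j})$. By \eqref{step} and $\mathcal B_{j+1}\subset\mathcal B_j$,
\[
ED(\hat\mu_j)-K\le E(J_j-g_j)\le E\left[1_{\mathcal B_j}\left\{30(g_j-g_{j+1})-\tfrac23g_j\right\}\right]\le30(\varrho\phi_j-\phi_{j+1}).
\]
The weights satisfy $\varrho\pi_{j+1}=\pi_j$ and $\pi_0\le\varrho^k$, so the weighted sum telescopes:
\[
r(B,\tX\bar\Theta)\le\sum_{j=0}^k\pi_jED(\hat\mu_j)\le K+30\varrho\pi_0\phi_0\le K\bigl(1+30e^{-(k+1)/45}\bigr).
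\]
The last inequality of the theorem follows from $K\le K_p\{1+(k+5)/p\}$, $k\le45\log p+1$ and $e^{-(k+1)/45}\le\max(1/p,e^{-m/45})$.

\subsection{The lower bounds}\label{app:lower}

Let the columns of the $q\times p$ matrix $F$ be leading orthonormal eigenvectors of $\Sigma$, padded with zero columns if $q<p$. Let $\Xi$ be an independent copy of $(\hat B-B)^\top$, and use the prior $B^\top=\gamma F+\omega^{1/2}\Xi$. By normal conjugacy, the Bayes risk for the loss $\|\delta-\mu\|^2$ is $T\omega/(1+\omega)$ for every $\gamma$.

The oracle may choose $\theta_0=0$ and $w=X_0-F^\top z/\gamma$. Then, almost surely as $\gamma\to\infty$,
\begin{equation}\label{choice}
\tX\Theta-\mu=z-\hat B^\top F^\top z/\gamma\to(I-FF^\top)z .
\end{equation}
Also $q\min\ell_q\le\|z\|^2$, because least squares is available to the oracle. By the reverse Fatou lemma, $\limsup_\gamma E(q\min\ell_q)\le T-K_p$. Thus $r^\star(\Sigma)\ge K_p-T/(1+\omega)$, and we let $\omega\to\infty$.

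For the weaker benchmark, keep only the first $p-1$ columns of $F$. Let $N$ be a $p\times(p-1)$ matrix with orthonormal columns orthogonal to $X_0$, and use the prior $B^\top=\gamma FN^\top+\omega^{1/2}FF^\top\Xi$. Since $FF^\top$ commutes with $\Sigma$, the errors inside and outside its range are independent, and the Bayes risk is $K_{p-1}\omega/(1+\omega)$. The choice $\theta_0=0$, $w=NF^\top\mu/\gamma$ depends on $B$ but not on the data. It gives $E\|\hat B^\top w-\mu\|^2=O(\gamma^{-2})$. Let $\gamma\to\infty$ and then $\omega\to\infty$.

\section{Proof of Theorem \ref{thm:exact}}

\emph{Part (a).} Repeat the argument leading to \eqref{choice} with $\theta_0=-\one^\top z/q$, and with $F$ formed from leading eigenvectors of $H\Sigma H$ orthogonal to $\one$. The limit in \eqref{choice} becomes $(H-FF^\top)z$, which has mean square $T-\kappa$. Hence $r^\star(\Sigma)\ge\kappa$. The variational description of $\kappa$ gives $\tau_0+a_0\le\kappa$, and $a_0\le\nu_1$ because $\one\in V_0$. By \eqref{decomp} and Lemma \ref{lem}(ii), the regret is at most $E(\tau_0+8a_0)\le\kappa+7\nu_1$.

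\emph{Part (b).} By (a) we may assume $\nu_1>0$. Since $V_0$ contains $\one$ and has dimension at most $p$, we have $\tau_0\le\kappa-\nu_p$, $t_0\ge\sum_{j\ge p}\nu_j$ and $u_0\le\sum_j\nu_j^2$. Lemma \ref{lem}(i) and the hypothesis give $J_0\le\max(a_0,\nu_p)$. Hence $\tau_0+J_0\le\kappa$.

\emph{Part (c).} We have $\tau_0\le p\lambda_+$, $a_0\le\lambda_+$, $u_0\le\lambda_+t_0$ and $t_0\ge(q-p)\lambda_-$. Lemma \ref{lem}(i) gives $J_0\le\lambda_+(2+2/m)+O(1/q)$, which proves the upper bound.

For the lower bound, scale so that $\lambda_+=1$, and fix $0<\varepsilon<1-\lambda_-$ and $\omega>1$. Let $\sigma\in[1-\varepsilon,1]$ and $v\in[1,1+\varepsilon]$ be independent. Give them smooth densities that vanish at the endpoints and have finite Fisher information, and set $\Sigma=\sigma I$.

Extend $w_1=X_0$ to a basis with $w_i^\top Gw_j=1\{i=j\}$. The vectors $\hat B^\top w_i$ are independent $N(B^\top w_i,\sigma I)$. Fix orthonormal $f_2,\ldots,f_p$ orthogonal to $\one$, and let $W=\spn(\one,f_2,\ldots,f_p)$. Given $(\sigma,v)$, specify $B$ by independent draws
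\[
\mu\sim N\{0,(\omega-\sigma)P_W+(v-\sigma)P_{W^\perp}\},\qquad
B^\top w_i\sim N\{\gamma f_i,(1-\sigma)I\},\quad i\ge2 .
\]
The laws of $P_Wy$ and of $\hat B^\top w_i$, $i\ge2$, then do not involve $(\sigma,v)$. The posterior of $(\sigma,v)$ depends only on
\[
s=\|P_{W^\perp}y\|^2\sim v\chi^2_d,\quad d=q-p,
\qquad\text{and}\qquad
s'=\sum_i\|e_i\|^2\sim\sigma\chi^2_{mq}.
\]
The posterior mean of $\mu$ is
\[
\delta_\star=\{1-E(\sigma\mid s,s')/\omega\}P_Wy+(1-\hat c)P_{W^\perp}y,\qquad \hat c=E(\sigma/v\mid s,s').
\]
It does not depend on $\gamma$, and it lies in $L_\infty=W+\spn(y)$.

As $\gamma\to\infty$, $P_L\to P_{L_\infty}$ almost surely, while $q\min\ell_q\le\|z\|^2$. The Bayes regret therefore tends to $E\|P_{L_\infty}(\delta_\star-\mu)\|^2$. Conditioning on $(\sigma,v)$ and the data shows that this limit is at least
\begin{equation}\label{bayes}
p\,E\{\sigma(1-\sigma/\omega)\}+E\{s(\hat c-\sigma/v)^2\}.
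\end{equation}

We have $E\{sf(s)\mid v\}=vd\,E\{f(v\chi^2_{d+2})\mid v\}$ and $v\ge1$. The second term of \eqref{bayes} is thus at least $d\,\tilde E(\hat c-\sigma/v)^2$, where under $\tilde E$ the statistic $s$ has $d+2$ degrees of freedom. We bound this by the van Trees argument \citep{gl}. Let $U_\sigma$ and $U_v$ be the partial derivatives of the log joint density of $(\sigma,v,s,s')$ under $\tilde E$. They are independent and centered, and as $q\to\infty$,
\[
\tilde EU_\sigma^2=\tfrac12mq\,E\sigma^{-2}+O(1),\qquad
\tilde EU_v^2=\tfrac12(d+2)Ev^{-2}+O(1).
\]
Integration by parts gives $\tilde E\{(\hat c-\sigma/v)U_\sigma\}=Ev^{-1}$ and $\tilde E\{(\hat c-\sigma/v)U_v\}=-E(\sigma v^{-2})$. By Bessel's inequality,
\[
\liminf_{q\to\infty}d\,\tilde E(\hat c-\sigma/v)^2\ge\frac{2(Ev^{-1})^2}{mE\sigma^{-2}}+\frac{2\{E(\sigma v^{-2})\}^2}{Ev^{-2}} .
\]
Letting $\omega\to\infty$ and $\varepsilon\to0$ in \eqref{bayes} gives $p+2/m+2$.

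\section{Proof of Theorem \ref{thm:wz}}

The rank condition implies $\tau_0\le K_p<T$, so $s_0>0$ almost surely. By Proposition \ref{prop:js},
\[
r(B,\hat\mu_{\rm WZ})=E\{\tau_0+(\zeta_0-\hat T)^2/s_0\}.
\]
Apply Lemma \ref{lem}(i) given $\mathcal F_0$, with $c=\hat T$. Here $b=\tau_0\le K_p$, $t_0=T-\tau_0$ and $v+2u_0\le4\tr\Sigma^2\le4\lambda_1T$. Therefore
\[
r(B,\hat\mu_{\rm WZ})\le K_p+\frac{K_p^2+4\lambda_1K_p+4\lambda_1T}{T-K_p-2\lambda_1}\le\frac{(K_p+6\lambda_1)T}{T-K_p-2\lambda_1}.
\]

If $\mu\in\spn(\one)$, then $\zeta_0=s_0$, $E(s_0\mid\mathcal F_0)=T-\tau_0$ and $E(\hat T-s_0\mid\mathcal F_0)=\tau_0$. The conditional Cauchy--Schwarz inequality gives
\begin{equation}\label{wzlower}
r(B,\hat\mu_{\rm WZ})\ge E\left(\tau_0+\frac{\tau_0^2}{T-\tau_0}\right)=E\frac{\tau_0}{1-\tau_0/T}.
\end{equation}
Take $B^\top=\gamma FN^\top$, with the $(p-1)$-column matrices $F$ and $N$ of Appendix \ref{app:lower}, so that $\mu=0$. For each column $N_i$, the vector $w=N_i-(X_0^\top GN_i)X_0$ satisfies $\hat B^\top w\in V_0$ and $\hat B^\top w/\gamma\to F_i$. Hence $\Pi_0F\to0$ and $\liminf_{\gamma\to\infty}\tau_0\ge K_{p-1}$ almost surely. Fatou's lemma in \eqref{wzlower} gives the lower bound.

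\section{Proof of Theorem \ref{thm:robust}}

The symbol $\lesssim$ hides constants depending only on $\psi$. The identity $r(B,\hat\mu_0)=ED(\hat\mu_0)$ and the first inequality in \eqref{decomp} do not use normality. We have $D(\hat\mu_0)\le D_1:=2\|z\|^2+2\hat T$ and $ED_1=4T$, so we may assume $T\ge4K_p>0$.

Let $\Gamma$ project onto the orthogonal complement of $\one$ and $p$ leading eigenvectors of $\Sigma$. Put $a=\|\Gamma\Sigma\Gamma\|$ and $t=\tr(\Gamma\Sigma)$. Then $a\le\lambda_{p+1}\le K_p/p$ and $t\ge T-2K_p\ge T/2$.

With the basis $w_1=X_0,w_2,\ldots,w_p$ used above, write $\hat B^\top(w_1,\ldots,w_p)=M+Z$, where $M$ is the mean. Then $Z=\mathcal E^\top O$, where $O=XG(w_1,\ldots,w_p)$ has orthonormal columns orthogonal to the $o_i$. The first column of $Z$ is $z$. Let the columns of $F$ be an orthonormal basis of the range of $\Gamma M$, and put $\Omega=Z^\top\Gamma Z-tI$.

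Stack the $\eta_i$ into one vector $\eta$. Under either hypothesis, $\eta^\top Q\eta$ has variance $\lesssim\|Q\|_F^2$. Consequently:
\begin{itemize}
\item $\|z\|^2$, $\hat T$ and $D_1$ have variance $\lesssim\tr\Sigma^2\le K_pT$;
\item the entries of $\Omega$ and $Z^\top\Gamma e_i$ are centered with variance $\lesssim at$;
\item the entries of $F^\top Z$ and $F^\top e_i$ are centered with variance at most $a$.
\end{itemize}

Let $\mathcal G=\{\|\Omega\|\le t/4,\ \|F^\top Z\|^2\le t/8\}$. On $\mathcal G$, every $v=\theta_0\one+(M+Z)x$ satisfies
\[
\|v\|^2\ge\|\Gamma v\|^2\ge\tfrac12\|\Gamma Mx\|^2-2\|F^\top Zx\|^2+\|\Gamma Zx\|^2\ge\tfrac12\bigl(\|\Gamma Mx\|^2+t\|x\|^2\bigr).
\]
For $\xi\in\{z,e_1,\ldots,e_m\}$ define
\[
R(\xi)=\|(I-\Gamma)\xi\|+\sqrt2\,\|F^\top\xi\|+\sqrt{2/t}\,\|Z^\top\Gamma\xi-EZ^\top\Gamma\xi\|,
\]
so that $ER(\xi)^2\lesssim K_p$. Writing $v=(I-\Gamma)v+\Gamma Mx+\Gamma Zx$, we find on $\mathcal G$ that
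\[
|v^\top z-tx_1|\le R(z)\|v\|,\qquad|v^\top e_i|\le R(e_i)\|v\| .
\]
Elements of $V_0$ have representations with $x_1=0$, and $\Pi_0y$ has one with $x_1=1$. Thus on $\mathcal G$ we have $s_0\ge t/2$ and
\[
\|P_{V_0}z\|\le R(z),\qquad
0\le\hat T-\hat t_0\le\frac1m\sum_iR(e_i)^2,\qquad
|\zeta_0-t|\le R(z)\sqrt{s_0}.
\]
The last inequality implies $t/\sqrt{s_0}\le\|z\|+R(z)$. Moreover, $(t-s_0)/\sqrt{s_0}\le2(t/\sqrt{s_0}-\sqrt t)$, and $x\mapsto\min(s_0,x^2)$ is $2\sqrt{s_0}$-Lipschitz. Hence
\[
\frac{|\zeta_0-\min(s_0,\hat t_0)|}{\sqrt{s_0}}\le3R(z)+2\bigl|\|z\|-\sqrt t\bigr|+2\bigl|\hat t_0^{1/2}-\sqrt t\bigr| .
\]
Apply $(\sqrt x-\sqrt{x'})^2\le|x-x'|$ to the pairs $(\hat t_0,\hat T)$ and $(t,T)$. Apply $(\sqrt x-\sqrt T)^2\le(x-T)^2/T$ to $x=\|z\|^2$ and $x=\hat T$. With \eqref{decomp}, this gives $E\{D(\hat\mu_0)1_{\mathcal G}\}\lesssim K_p$. Since $D_1\le5T+(D_1-4T)^2/T$, we conclude that
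\[
ED(\hat\mu_0)\lesssim K_p+tP(\mathcal G^c).
\]

Under fourth moments, Markov's inequality for the squared Frobenius norms gives $P(\mathcal G^c)\lesssim p^2a/t$. This proves the second claim.

Under the sub-Gaussian hypothesis, the Hanson--Wright inequality \citep{rv} states that
\[
P(|\eta^\top Q\eta-\tr Q|>x)\le2\exp\{-c_\psi\min(x^2/\|Q\|_F^2,\ x/\|Q\|)\}.
\]
For a unit vector $x$, the form $x^\top\Omega x$ has $\|Q\|=a$ and $\|Q\|_F^2\le at$. For unit vectors $f$ and $x$, the variable $f^\top F^\top Zx$ is sub-Gaussian with variance proxy $\lesssim a$. Each operator norm in $\mathcal G$ is at most twice the corresponding maximum over $1/4$-nets of the unit spheres, and each net has at most $9^p$ points. Therefore $P(\mathcal G^c)\le\min(1,4\cdot9^{2p}e^{-c'_\psi t/a})\lesssim pa/t$, which proves the first claim.

\section{Proof of Proposition \ref{prop:em}}

Fix a unit vector $x$. Let $y=Zx$, $z=y-Mx$, $V=\{Zw:w\perp x\}$ and $\Pi=I-P_V$. Put $s=\|\Pi y\|^2$ and $\zeta=z^\top\Pi y$. The space $V$ is independent of $y$ and has dimension $p-1$ almost surely. We have $Z(Z^\top Z)^{-1}x=\Pi y/s$, since both sides lie in the column space of $Z$, are orthogonal to $V$, and have inner product one with $y$.

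Let $d=q-p+1$. The quadratic form at $x$ of the matrix in the proposition is
\[
E\|P_Z(\hat M-M)x\|^2=p-1+E\{(\zeta-d+2)^2/s\}.
\]
Given $V$, use \eqref{identity} with $A=\Pi$, $t=u=d$ and $c=d-2$. By \eqref{inverse}, $(d-2)E(1/s)\le1$, so dominated convergence applies as $\varepsilon\downarrow0$, and $\alpha,\beta\to1$. The quadratic form equals $p+(d-2)E(1/s)$, which lies in $[p,p+1]$.

\section{Proof of Theorem \ref{thm:constrained}}

We use the standard argument for projections onto convex sets; see, for example, \citet{bellec}. Let $v=\tX\hat\Theta$ and $v^\star=\tX\Theta^{\mathcal M\star}$. These are the projections of $\delta$ and $\mu$ onto the closed convex set $\tX\mathcal M\subset L$. Thus $(\mu-v^\star)^\top(v-v^\star)\le0$, which gives the first inequality. Similarly $(\delta-v)^\top(v^\star-v)\le0$, so
\begin{align*}
\|v-\mu\|^2-\|v^\star-\mu\|^2
&=2(\mu-v)^\top(v^\star-v)-\|v^\star-v\|^2\\
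&\le2(\mu-\delta)^\top(v^\star-v)-\|v^\star-v\|^2\le\|P_L(\delta-\mu)\|^2 .
\end{align*}
Every upper bound above was a bound on $ED(\delta)$, so it transfers to $r_{\mathcal M}$.

For the lower bound, the hypothesis on $\mathcal M$ is unaffected by rescaling $X_0$ and $\theta_0$. The parameter used in \eqref{choice} has $\theta_0=0$ and $\theta_j=w_j/X_{0j}\to1$, so almost surely it lies in $\mathcal M$ for all large $\gamma$. The least squares parameter $(0,1,\ldots,1)^\top$ also lies in $\mathcal M$. The argument of Appendix \ref{app:lower} therefore applies unchanged and gives the bound $K_p$.

\end{document}
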